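\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bc}{\mathbf{c}}

\title{Weighted Rademacher Bounds via Shattering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The total weight of a non-negative function on the Boolean cube can be estimated by maximizing randomly perturbed copies of its logarithm. Kuck, Sabharwal, and Ermon turned this estimate into upper and lower bounds that hold with probability $0.95$. We give a short, elementary proof of their theorem. The lower bound is one union bound. The upper bound comes from the identity $a+b=\max\{a,b\}+\min\{a,b\}$ and the binomial theorem. The only random variables whose tails we estimate are sums of independent signs. We keep all the original constants, recover a factor of two in the failure probability that the original argument overlooks, and correct the boundary cases in which the printed statement fails.
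\end{abstract}

\section{Introduction}

Partition functions, model counts, and permanents are all sums of exponentially many non-negative weights. Finding the largest weight is often much easier than finding the sum, so it is natural to ask what an optimizer can tell us about the sum.

One line of work answers this question with random linear objectives. \citet{barvinok1997} used them to estimate the size of an unweighted set. \citet{bs2001} obtained asymptotically sharp unweighted bounds using Harper's isoperimetric theorem, and later handled general symmetric noise by induction on the dimension \citep{bs2007}. For weighted sums, \citet{hazan2012} derived bounds from Gumbel perturbations.

The work closest to ours is that of \citet{kuck2018}, who perturb an arbitrary weight function with random signs. Their main theorem says that two quantities computed from the perturbed maxima enclose the logarithm of the sum with probability $0.95$. Their proof, the only one we know of, passes through the expected perturbed maximum, called the weighted Rademacher complexity. They bound this expectation from above by extending Massart's lemma, and from below by an adaptive descent through a binary tree. They then apply McDiarmid's inequality and invert both bounds.

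We present a proof that compares the sum directly with the perturbed maximum. The maximum cannot be too large, because no state is likely to be much better aligned with the noise than its share of the weight allows. It cannot be too small, because a large sum forces a set of coordinates on which heavy states can copy the noise exactly.

Both ideas come from learning theory. The first is the ``Occam's razor'' union bound \citep{blumer1987,langford2005}. The second is the Sauer--Shelah lemma in the form due to \citet{pajor1985}. The related technique of down-shifting was applied to expected maxima by Talagrand \citep[see][Remark 4.7.2]{bs2007}. Our contribution is to observe that weighted versions of these two ideas produce exactly the bounds of Kuck, Sabharwal, and Ermon, in a few lines each.

\section{Background}

Write $[n]=\{1,\dots,n\}$, and let $\bx_I$ be the restriction of a vector $\bx$ to the coordinates in $I\subseteq[n]$. All logarithms are in base $2$, and $\log 0=-\infty$.

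\begin{definition}
A set $A\subseteq\{-1,1\}^n$ shatters $I\subseteq[n]$ if every pattern in $\{-1,1\}^I$ equals $\bx_I$ for some $\bx\in A$.
\end{definition}

Pajor's lemma says that $A$ shatters at least $|A|$ sets. We will prove the weighted form that we need. We also use the following estimate for a binomial tail.

\begin{prop}\label{tail}
If $S$ is a sum of at most $n$ independent uniform signs and $u\ge\sqrt{6n}$, then
\[
\Pr[S\le -u]=\Pr[S\ge u]\le \tfrac12\, e^{-u^2/(2n)}.
\]
\end{prop}

This is Hoeffding's bound with an extra factor of $1/2$. Improvements of this kind are well known \citep{talagrand1995}. The appendix has a direct proof, which relies on the standard consequence of Wallis's product
\begin{equation}\label{wallis}
2^{-m}\binom{m}{\lfloor m/2\rfloor}\le\sqrt{\frac{2}{\pi m}}\qquad(m\ge1).
\end{equation}
No other outside result enters our proof.

\section{Problem Setup}

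Fix positive integers $n$ and $k$, and a weight function $w:\{-1,1\}^n\to[0,\infty)$ that is not identically zero. Let $w_{\max}$ and $w_{\min}$ be its largest and smallest positive values. We wish to bound $Z(w)=\sum_\bx w(\bx)$ using an oracle for
\[
\delta(\bc,w)=\max_{\bx\in\{-1,1\}^n}\{\langle\bc,\bx\rangle+\log w(\bx)\}.
\]
Draw $\bc_1,\dots,\bc_k$ independently and uniformly from $\{-1,1\}^n$, and define the estimator and its slack by
\[
\bar\delta_k=\frac1k\sum_{i=1}^k\delta(\bc_i,w),\qquad s=\sqrt{\frac{6n}{k}}.
\]
We now restate Algorithms 2 and 3 of \citet{kuck2018}. The inputs $w_{\min}$ and $w_{\max}$ are optional, and any case that needs a missing input is skipped.

\paragraph{Lower bound algorithm.}
Let $\hat\lambda=(\bar\delta_k-s-\log w_{\min})/n$ and
\[
\psi=\begin{cases}
\frac n2\max\{\hat\lambda,0\}^2+\log w_{\min}, & \text{if }\hat\lambda\le1,\\
\bar\delta_k-s-\frac n2, & \text{otherwise.}
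\end{cases}
\]
The output is $\psi_{LB}=\max\{\psi,\log w_{\max}\}$, or $\psi_{LB}=\psi$ if $w_{\max}$ is missing.

The original pseudocode has $\hat\lambda^2$ where we have $\max\{\hat\lambda,0\}^2$, but its accompanying proof discards the bound when $\hat\lambda<0$. Our formula makes this explicit by falling back on the trivial bound $\log w_{\min}$. The Analysis section shows that the restriction is necessary.

\paragraph{Upper bound algorithm.}
Let $\beta_{\min}=(\bar\delta_k+s-\log w_{\min})/n$, $\beta_{\max}=(\bar\delta_k+s-\log w_{\max})/n$, and
\[
\beta=\begin{cases}
\beta_{\min}, & \text{if }0<\beta_{\min}<\frac13,\\
\beta_{\max}, & \text{if }\frac13<\beta_{\max}<\frac12,\\
\frac12, & \text{if }\beta_{\max}>\frac12,\\
\frac13, & \text{otherwise.}
\end{cases}
\]
With $w^*=w_{\min}$ for $\beta<1/3$ and $w^*=w_{\max}$ for $\beta>1/3$, the output is
\[
\psi_{UB}=\begin{cases}
\bar\delta_k+s+n\log\frac32, & \text{if }\beta=\frac13,\\
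n+\log w_{\max}, & \text{if }\beta=\frac12,\\
n\beta\log\frac{1-\beta}{\beta}-n\log(1-\beta)+\log w^*, & \text{otherwise.}
\end{cases}
\]

\section{Shattering Bounds on $Z(w)$}

For a weight function, we ask how heavy the states that shatter a set $I$ can be.

\begin{definition}
The shattering weight of $I\subseteq[n]$ is
\[
v_I(w)=\min_{\by\in\{-1,1\}^I}\ \max_{\bx:\,\bx_I=\by}w(\bx).
\]
\end{definition}

Each $v_I(w)$ is a value of $w$, and $v_\emptyset(w)=w_{\max}$. If $w$ is the indicator of $A$, then $v_I(w)=1$ exactly when $A$ shatters $I$. The next proposition is therefore a weighted form of Pajor's lemma. Its proof is the usual induction \citep[see][Section 4.3]{moran2012}, with maximum and minimum in place of union and intersection.

\begin{prop}\label{pajor}
Every $w:\{-1,1\}^n\to[0,\infty)$ satisfies $Z(w)\le\sum_{I\subseteq[n]}v_I(w)$.
\end{prop}

\begin{proof}
For $n=0$ the two sides are equal. For $n\ge1$, let $f$ and $g$ be the pointwise maximum and minimum of $w(\cdot,1)$ and $w(\cdot,-1)$, so that $Z(w)=Z(f)+Z(g)$. For $I\subseteq[n-1]$,
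\[
v_I(f)=v_I(w),\qquad
v_I(g)\le\min_{b=\pm1}v_I\big(w(\cdot,b)\big)=v_{I\cup\{n\}}(w).
\]
Apply the induction hypothesis to $f$ and $g$, and add.
\end{proof}

\subsection{Proof Strategy}

The algorithms choose their parameters after seeing $\bar\delta_k$. We avoid analyzing these choices by proving two families of bounds, each valid for all parameter values on a single event. For $0\le\lambda\le1$ and $t\ge0$, define
\begin{align*}
L(\lambda)&=\lambda(\bar\delta_k-s)+(1-\lambda)\log w_{\min}-n\lambda^2/2,\\
U(t)&=t(\bar\delta_k+s)+(1-t)\log w^*(t)+n\log(1+2^{-t}),
\end{align*}
where $w^*(t)=w_{\max}$ for $t\le1$ and $w^*(t)=w_{\min}$ for $t>1$. The two lemmas below are proved in the appendix.

\paragraph{Lower bound.}
We allot each state a failure probability proportional to its weight. A union bound then controls $\langle\bc,\bx\rangle$ for all states at once, including the state the oracle selects.

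\begin{lemma}\label{lower}
With probability at least $1-e^{-3}/2$, we have $L(\lambda)<\log Z(w)$ for all $0<\lambda\le1$.
\end{lemma}

\paragraph{Upper bound.}
The oracle can match the noise on $I$ with a state of weight at least $v_I(w)$. The other coordinates contribute only a sum of independent signs. The oracle's output therefore bounds $|I|+\log v_I(w)$ up to the slack, and Proposition~\ref{pajor} converts this into a bound on $Z(w)$.

\begin{lemma}\label{upper}
With probability at least $1-e^{-3}/2$, we have $\log Z(w)<U(t)$ for all $t>0$.
\end{lemma}

\subsection{Bounding the Weighted Sum $Z(w)$}

To obtain Theorem 1 of \citet{kuck2018}, it remains to recognize the algorithms' outputs as members of these families.

\begin{theorem}\label{main}
With probability at least $1-e^{-3}>0.95$,
\[
\psi_{LB}\le\log Z(w)\le\psi_{UB}.
\]
On the same event, the first inequality is strict unless $w$ is supported on a single point, and the second is strict unless $w$ is constant.
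\end{theorem}

\begin{proof}
With probability at least $1-e^{-3}$, the conclusions of both lemmas hold. Assume that they do.

In the lower bound algorithm, $\psi$ equals $L(\max\{\hat\lambda,0\})$ in the first case and $L(1)$ in the second. Lemma~\ref{lower} covers every positive argument of $L$. The other possible outputs satisfy $L(0)=\log w_{\min}\le\log w_{\max}\le\log Z(w)$, and the last inequality is strict unless the support is a single point.

In the upper bound algorithm, put $t=\log\frac{1-\beta}{\beta}$, so that $1+2^{-t}=1/(1-\beta)$. Then $\psi_{UB}=U(t)$ in all three cases: the first two are $t=1$ and $t=0$, and in the third $w^*=w^*(t)$ and $n\beta=\bar\delta_k+s-\log w^*$. Lemma~\ref{upper} covers $t>0$. Finally, $\log Z(w)\le n+\log w_{\max}=U(0)$, strictly unless $w$ is constant.
\end{proof}

\section{Analysis}

\paragraph{Boundary cases.}
The original theorem is printed with strict inequalities for every $w$. The two exceptions in Theorem~\ref{main} cannot be avoided. Suppose that $w_{\max}$ is supplied. If $w$ is supported on one point, every run has $\psi_{LB}\ge\log w_{\max}=\log Z(w)$. If $w$ is constant, every run has $\beta=1/2$ and $\psi_{UB}=\log Z(w)$.

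Negative values of $\hat\lambda$ must also be discarded. Take $n=2$, $k=1$, and let $w$ be the indicator of $\{x_1=1\}$. With probability $1/2$ the oracle returns $0$, and then $n\hat\lambda^2/2+\log w_{\min}=3$, whereas $\log Z(w)=1$. Whenever $\hat\lambda\ge0$, our outputs are identical to the printed ones.

\paragraph{Confidence level.}
The original proof quotes the two-sided McDiarmid inequality without its leading factor of $2$. With that factor restored, it gives confidence $1-e^{-3}$ for each bound separately, but only $1-2e^{-3}\approx0.90$ for the pair. Our proof gives those same figures if Proposition~\ref{tail} is replaced by the ordinary Hoeffding bound. The calculation behind Proposition~\ref{tail} serves only to reach the stated $0.95$ for both bounds together.

\paragraph{Comparison of the proofs.}
Proposition~\ref{pajor} and a binomial expansion replace the tree descent, with its two recursive lemmas, its two branching rules, and its count of how often each rule is used. A union bound replaces the weighted Massart lemma. We need no concentration inequality for the nonlinear function $\delta(\cdot,w)$, and there are no bounds to invert. The proof also explains the constant $3/2$ in the algorithm, since $\sum_{I\subseteq[n]}2^{-|I|}=(3/2)^n$.

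\section{Conclusion}

We proved the weighted Rademacher bounds on $Z(w)$ from a union bound and a weighted form of Pajor's lemma. The weighted Rademacher complexity $\R(w)=\E_\bc[\delta(\bc,w)]$ was not needed, although the method applies to it as well. Taking expectations in Eq.~\eqref{copy} below gives $\R(w)\ge\max_I\{|I|+\log v_I(w)\}$, and the same summation over $I$ then recovers Lemma 1 of \citet{kuck2018}.

\section{Appendix}

We first prove the tail estimate that accounts for the slack. We then prove Lemmas~\ref{lower} and~\ref{upper} for $k=1$, where $s=\sqrt{6n}$ and $\bar\delta_1=\delta(\bc,w)$ for a single uniform $\bc$. The last subsection extends both lemmas to every $k$. We abbreviate $Z=Z(w)$, $\delta=\delta(\bc,w)$, and $v_I=v_I(w)$.

\subsection{Slack Bound}

\begin{proof}[Proof of Proposition~\ref{tail}]
The two tails are equal by symmetry, and we may assume they are nonzero. Lowering $n$ to the number of summands and raising $u$ to the first attainable value of $S$ only strengthens the claim. So assume that $S$ has $n$ summands, $u\equiv n\pmod 2$, and $\sqrt{6n}\le u\le n$. In particular, $n\ge6$.

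Let $p_j$ be the probability that the first $n-1$ signs sum to $j$. Given $S=j$, the last sign is $\pm1$ with probability $(1\pm j/n)/2$. Hence
\[
p_{j-1}=(1+j/n)\Pr[S=j],\qquad p_{j+1}=(1-j/n)\Pr[S=j].
\]
Subtract these identities and sum over $j=u,u+2,\dots,n$. The sum telescopes, as in de Moivre's formula for the binomial mean deviation \citep[see][]{diaconis1991}, and gives
\[
p_{u-1}=\sum_{j\ge u}\frac{2j}{n}\Pr[S=j]\ge\frac{2u}{n}\Pr[S\ge u].
\]
Dividing the identities instead gives $p_{j+1}/p_{j-1}=\frac{1-j/n}{1+j/n}\le e^{-2j/n}$ for attainable $j>0$. Let $r\in\{0,1\}$ have the parity of $n-1$, and multiply over $j=r+1,r+3,\dots,u-2$. Since $u\le n$,
\[
p_{u-1}\le p_r\,e^{(r^2-(u-1)^2)/(2n)}\le e\,p_r\,e^{-u^2/(2n)}.
\]
Together, the last two displays give $\Pr[S\ge u]\le\frac12\,(e\,n\,p_r/u)\,e^{-u^2/(2n)}$. By Eq.~\eqref{wallis},
\[
\frac{n\,p_r}{u}\le\sqrt{\frac n6\cdot\frac{2}{\pi(n-1)}}\le\sqrt{\frac{2}{5\pi}}<\frac1e.\qedhere
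\]
\end{proof}

\subsection{Lower Bound}

\begin{proof}[Proof of Lemma~\ref{lower} for $k=1$]
For each $\bx$ of positive weight, let $\ell(\bx)=\log(Z/w(\bx))\ge0$. By Proposition~\ref{tail},
\[
\Pr\Big[\langle\bc,\bx\rangle\ge s+\sqrt{2n\ell(\bx)}\Big]\le\tfrac12e^{-3-\ell(\bx)}\le\tfrac12e^{-3}\,\frac{w(\bx)}{Z}.
\]
So with probability at least $1-e^{-3}/2$, none of these events occurs. In that case, let $\bx$ attain the maximum defining $\delta$. For every $0<\lambda\le1$, the AM--GM inequality gives
\[
\lambda\big(\delta-s-\log w(\bx)\big)<\lambda\sqrt{2n\ell(\bx)}\le\log Z-\log w(\bx)+n\lambda^2/2.
\]
Rearranging and using $w(\bx)\ge w_{\min}$ yields $L(\lambda)<\log Z$.
\end{proof}

\subsection{Upper Bound}

\begin{proof}[Proof of Lemma~\ref{upper} for $k=1$]
Choose $J\subseteq[n]$ to maximize $2^{|J|}v_J$. Then $v_J>0$, because $v_\emptyset>0$. For each $\by\in\{-1,1\}^J$, fix a state $\bx(\by)$ that agrees with $\by$ on $J$ and has weight at least $v_J$. Evaluating the oracle's objective at $\bx(\bc_J)$ gives
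\begin{equation}\label{copy}
\delta\ge|J|+\log v_J+\sum_{i\notin J}c_i\,x_i(\bc_J).
\end{equation}
Conditionally on $\bc_J$, the last term is a sum of at most $n$ independent uniform signs. By Proposition~\ref{tail}, it exceeds $-s$ with probability at least $1-e^{-3}/2$. In that case, the choice of $J$ gives
\[
v_I<2^{\delta+s-|I|}\qquad\text{for every }I\subseteq[n].
\]
Let $t>0$. Each $v_I$ is zero or lies in $[w_{\min},w_{\max}]$, so $v_I\le w^*(t)^{1-t}v_I^{\,t}$. By Proposition~\ref{pajor} and the binomial theorem,
\[
Z\le\sum_{I\subseteq[n]}v_I
<w^*(t)^{1-t}\sum_{I\subseteq[n]}2^{t(\delta+s-|I|)}
=w^*(t)^{1-t}\,2^{t(\delta+s)}\,(1+2^{-t})^n
=2^{U(t)}.\qedhere
\]
\end{proof}

\subsection{Tightening the Slack Bound}

For general $k$ we use the same product construction as \citet{bs2001} and \citet{kuck2018}. Apply the one-sample lemmas to $W(\bx_1,\dots,\bx_k)=\prod_{i=1}^k w(\bx_i)$ on $\{-1,1\}^{nk}$, with the uniform noise vector $(\bc_1,\dots,\bc_k)$. The oracle's value is $k\bar\delta_k$, the slack is $\sqrt{6nk}=ks$, and
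\[
Z(W)=Z(w)^k,\qquad W_{\min}=w_{\min}^k,\qquad W_{\max}=w_{\max}^k.
\]
Thus $L$, $U$, and $\log Z$ for $W$ are $k$ times the corresponding $k$-sample quantities for $w$. Dividing by $k$ completes the proofs of Lemmas~\ref{lower} and~\ref{upper}. \qed

\end{document}
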